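\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\nolinebreak\hfill$\square$\smallskip}
\newcommand{\prob}[3]{\par\smallskip\noindent{\bf Name:} #1\par
\noindent{\bf Given:} #2\par\noindent{\bf Question:} #3\par\smallskip}

\begin{document}

\title{Simpler Proofs for Dichotomous Young\\ and Single-Peaked Dodgson}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recognizing the winners of an election need not involve computing every score.
Fitzsimmons and Hemaspaandra demonstrated this for Young elections with
dichotomous preferences, where the winner problem is in P and the score problem
is NP-complete. We streamline the proof of their theorem. Both halves follow from
one classical counting identity, and the hardness reduction consists of appending
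one set to an instance of Set Packing. We also simplify the proof of their other
principal result, that Dodgson and weakDodgson scores are computable in
polynomial time for single-peaked total orders. Here a one-paragraph induction
replaces the explicit construction and verification of an optimal set of swaps.
\end{abstract}

\section{Introduction}

The election systems of Young~\cite{young} and Dodgson~\cite{dodgson} score a
candidate by how much the election must change before that candidate holds up in
every pairwise contest. Young deletes voters, and Dodgson swaps adjacent
candidates in votes. Fitzsimmons and Hemaspaandra~\cite{fh} compared the
complexity of computing such scores with that of recognizing winners. Their main
theorem~\cite[Theorem~2]{fh} says that for dichotomous preferences, YoungWinner
is in P although YoungScore is NP-complete.

Their proof has two separate parts. The winner result goes through a general
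theorem on weakCondorcet-consistent systems and uses results of
Inada~\cite{inada} and Fishburn~\cite{fishburn}. The score result encodes a graph
as an election. We derive both parts from the fact that, for dichotomous votes,
pairwise majority just compares approval counts. The Young winners are then the
most-approved candidates. And if a candidate has only one approval, protecting
that candidate from defeat amounts to keeping pairwise disjoint ballots. The only
result we import is the NP-completeness of Set Packing~\cite{karp}.

The ingredients of this argument are known. The agreement of majority rule with
approval voting is classical (see Brams and Fishburn~\cite{bf}). The lone voter
who approves the distinguished candidate comes from~\cite{fh}. Rothe, Spakowski,
and Vogel~\cite{rsv} used set packing, in a longer construction, for Young
elections with total orders. Also closely related is the NP-completeness of
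constructive control by deleting voters in approval voting~\cite{hhr}. The proof
in~\cite{fh} is already short, so the gain for this theorem is modest: we remove
the auxiliary results and the graph encoding, and the idea behind the hardness
stays the same.

The gain is larger for the other result highlighted in~\cite{fh}, which answered
a question of Peters and Lackner~\cite{pl}: for single-peaked preferences,
DodgsonScore and weakDodgsonScore are in P~\cite[Theorem~13]{fh}. (The winner
problems had been settled by Brandt et al.~\cite{bbhh}.) The original proof is the
only one we know of, and it is the one cited in the survey~\cite{elp}. It handles
the two sides of the axis separately, divides the voters into classes, locates a
threshold class, splits that class, and recounts the votes on either side of the
threshold. We show instead that there is always one vote in which the candidate
can be moved to the top with every swap being useful, and then apply induction.

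\section{Preliminaries}

An election $(C,V)$ has a nonempty finite set $C$ of candidates and a set $V$ of
$n\geq 1$ voters, each of whom casts a vote. In Section~\ref{sec:d} the votes are
\emph{dichotomous}. Such a vote is given by a possibly empty subset of $C$, the
voter's \emph{ballot}. The voter approves the candidates on the ballot, prefers
each of them to each candidate off the ballot, and is otherwise indifferent. In
Section~\ref{sec:sp} the votes are total orders.

For $W\subseteq V$, let $N_W(a,b)$ count the voters in $W$ who strictly prefer $a$
to $b$, and write $N$ for $N_V$. A candidate $p$ is a \emph{weak Condorcet winner}
of $(C,W)$ if $N_W(p,c)\geq N_W(c,p)$ for all $c\neq p$, and a \emph{Condorcet
winner} if all of these inequalities are strict.

The \emph{Young score} of $p$ is the maximum of $\|W\|$ over the sets
$W\subseteq V$ such that $p$ is a weak Condorcet winner of $(C,W)$. For total
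orders, a \emph{swap} exchanges two neighboring candidates in one vote. The
\emph{Dodgson score} (\emph{weakDodgson score}) of $p$ is the length of a shortest
sequence of swaps after which $p$ is a Condorcet winner (weak Condorcet winner).
The decision problems are those of~\cite{fh}.

\prob{YoungWinner}{Candidates $C$, voters $V$, and $p\in C$.}
{Is the Young score of $p$ at least that of every other candidate?}

\prob{YoungScore}{Candidates $C$, voters $V$, $p\in C$, and an integer $k$.}
{Does $p$ have Young score $k$ or more?}

\noindent
DodgsonScore and weakDodgsonScore ask whether the respective score is $k$ or less.
We reduce from the following problem, which is on Karp's original list of
NP-complete problems~\cite{karp}.

\prob{Set Packing}{Finite sets $S_1,\ldots,S_t$ and a positive integer $k$.}
{Are some $k$ of the listed sets pairwise disjoint?}

\section{Dichotomous Preferences}\label{sec:d}

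We begin with the main theorem, which concerns Young elections.

\begin{theorem}[Fitzsimmons and Hemaspaandra]\label{t:young}
When the votes are dichotomous, YoungWinner belongs to {\rm P}, while YoungScore
is {\rm NP}-complete.
\end{theorem}

\begin{proofs}
Let $s_W(c)$ be the number of voters in $W$ who approve $c$. Then
$s_W(p)-s_W(c)=N_W(p,c)-N_W(c,p)$, because the voters who approve both candidates
cancel. Hence
\begin{equation}\label{e:app}
p \text{ is a weak Condorcet winner of } (C,W)
\iff s_W(p)=\max_{c\in C}s_W(c).
\end{equation}
Taking $W=V$, the most-approved candidates have Young score $n$ and all others
have less. So YoungWinner is decided by counting approvals.

YoungScore is in NP, with $W$ as the certificate. Given an instance
$(S_1,\ldots,S_t,k)$ of Set Packing, take a new element $p$ and regard
\[
S_1,\ \ldots,\ S_t,\ \{p\}
\]
as the ballots of an election whose candidate set is their union. We claim that
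the instance is positive exactly when $p$ has Young score at least $k+1$.

If $k$ of the $S_i$ are pairwise disjoint, then together with $\{p\}$ they give
one approval to $p$ and at most one to anyone else. By~(\ref{e:app}), the score is
at least $k+1$. Conversely, let $p$ be a weak Condorcet winner of $(C,W)$ with
$\|W\|\geq k+1$. By~(\ref{e:app}), $s_W(c)\leq s_W(p)\leq 1$ for every $c$. So the
ballots in $W$ are pairwise disjoint, and at least $k$ of them are among the $S_i$.
\end{proofs}

Nothing substantial is deferred to the hardness of Set Packing. To start from
Independent Set instead, let $S_i$ be the set of edges at the $i$th vertex of a
graph, so that two of these sets are disjoint exactly when their vertices are
nonadjacent. The resulting election is the one used in~\cite{fh}.

\section{Single-Peaked Preferences}\label{sec:sp}

We turn to Dodgson elections. An electorate with total-order votes is
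\emph{single-peaked}~\cite{black} if the candidates can be placed on a line, the
\emph{axis}, so that whenever $b$ lies between $a$ and $c$, no voter ranks $b$
below both $a$ and $c$.

Swaps can destroy single-peakedness, which stands in the way of a direct
induction. We therefore carry through the induction only one consequence of
single-peakedness, property~(\ref{e:nest}) below. Unlike single-peakedness itself,
it survives moving $p$ to the top of a vote.

Put $H=\lfloor (n-1)/2\rfloor$ for Dodgson and $H=\lfloor n/2\rfloor$ for
weakDodgson.\footnote{The November 2019 version of~\cite{fh} prints
$\lfloor (n+1)/2\rfloor$ for Dodgson. Its worked example uses the value given
here.} In either case, the swaps must achieve $N(c,p)\leq H$ for all $c\neq p$.

\begin{theorem}[Fitzsimmons and Hemaspaandra]\label{t:dodgson}
When the votes are single-peaked total orders, the Dodgson (weakDodgson) score of
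$p$ equals
\[
D=\sum_{c\neq p}\max\{0,\,N(c,p)-H\}.
\]
In particular, for such votes DodgsonScore and weakDodgsonScore belong to {\rm P}.
\end{theorem}

\begin{proofs}
The goal is reached exactly when $D=0$, and a swap lowers $D$ by at most one. So
at least $D$ swaps are needed.

Let $U_v$ be the set of candidates that voter $v$ ranks above $p$. By
single-peakedness, $U_v$ lies on one side of $p$, and with any candidate $c$ it
contains everything strictly between $c$ and $p$. Thus a nonempty $U_v$ is an
interval of the axis that ends next to $p$, and so
\begin{equation}\label{e:nest}
U_v\cap U_w\neq\emptyset \quad\Longrightarrow\quad
U_v\subseteq U_w \text{ or } U_w\subseteq U_v .
\end{equation}

We show by induction on $D$ that $D$ swaps suffice in every election
satisfying~(\ref{e:nest}). This is clear for $D=0$. Otherwise choose $c$ with
$N(c,p)>H$, and among the voters who prefer $c$ to $p$ choose $v$ with $U_v$
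smallest. By~(\ref{e:nest}), each of these voters ranks all of $U_v$ above $p$, so
$N(d,p)\geq N(c,p)>H$ for every $d\in U_v$. Moving $p$ to the top of $v$'s vote
therefore takes $\|U_v\|\geq 1$ swaps and lowers $D$ by exactly $\|U_v\|$. It
empties $U_v$ and changes no other $U_w$, so~(\ref{e:nest}) still holds and the
induction hypothesis applies.
\end{proofs}

Both the formula and the idea of attaining it by moving $p$ all the way to the top
of selected votes are from~\cite{fh}. Our contribution is the induction, which
avoids having to say in advance which votes are selected. The use of summed
pairwise deficits as a lower bound on the Dodgson score is older; see Homan and
Hemaspaandra~\cite{hh} and McCabe-Dansted, Pritchard, and Slinko~\cite{mps}.

The following example shows why the proof takes $U_v$ smallest.

\begin{example}\normalfont
On the axis $a,b,p,c$, take two votes $(a>b>p>c)$, two votes $(b>p>a>c)$, and one
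vote $(c>p>b>a)$. Here $H=2$, and the only count above $H$ is $N(b,p)=4$, so
$D=2$. The proof moves $p$ up in the two votes with $U_v=\{b\}$, at one swap each.
Moving $p$ to the top of a vote with $U_v=\{a,b\}$ would spend a swap on $a$, whom
$p$ already beats.
\end{example}

\section{Future Work}

Fitzsimmons and Hemaspaandra ask for the complexity of DodgsonScore for
single-crossing preferences, and our argument does not answer this. The proof of
Theorem~\ref{t:dodgson} gives the score of $p$ in any election with total orders
that satisfies~(\ref{e:nest}), but single-crossing elections can violate that
property. In the four-voter example of~\cite{fh}, the sets $U_v$ are $\{a,b\}$ and
$\{a,c\}$, twice each, and the Dodgson score is six although $D=5$. It would be
interesting to know which patterns of overlap among the sets $U_v$ still allow the
score to be computed in polynomial time.

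\end{document}
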